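# Multiple Testing of Submatrices of Arbitrary Size in a Sparse Precision Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Gaussian graphical model, testing for conditional dependence between groups of variables amounts to testing submatrices of the precision matrix. Xia, Cai and Cai (2018) proved asymptotic control of the false discovery rate (FDR) and false discovery proportion (FDP) for groups of fixed size under a weak dependence condition. We give a procedure with these guarantees for $M$ groups of arbitrary sizes $L_1,\dots,L_M$, which may exceed the sample size $n$, and with no separate dependence condition. We assume that the $p\times p$ precision matrix has eigenvalues in a known bounded range and $s$-sparse columns, that $M\to\infty$, and that $\log M=o(n^{1/5})$. Up to logarithmic factors it suffices that $s\ll n^{1/2}$. A polynomial-time version requires $s^2\min(s,L)\ll n$, where $L$ is the largest group size.

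With probability tending to one, the procedure detects every $L_m\times L_h$ submatrix whose squared Frobenius norm exceeds a constant multiple of $\{(L_mL_h\log M)^{1/2}+\log M\}/n$. For equal group sizes and $s\ge\log p$, this rate is optimal. If also $p\gg(Ls)^2$, the sparsity exponent $1/2$ cannot be raised, and for $L\ge s^2$ a low-degree lower bound matches the exponent $1/3$ of the polynomial-time version.

**Keywords:** Between pathway interactions; false discovery proportion; false discovery rate; Gaussian graphical model; low-degree polynomials; minimax separation; testing submatrices.

## 1 Introduction

Many questions about a large network concern groups of variables. Genes are organized into pathways and voxels into brain regions, and one wants to know which groups interact once all other variables are taken into account. This paper studies simultaneous inference for such interactions when the groups are themselves high-dimensional.

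### 1.1 Detection of Interactions Between Large Pathways

A group level analysis can pool many links that are too weak to be seen one at a time. The possible gain is largest for large groups, and these are common. In the breast cancer study analyzed by Xia, Cai and Cai (2018), there are 295 subjects and the largest tested submatrix is $97\times110$. The groups also vary greatly in size, and some consist of one gene. An asymptotic theory with fixed group sizes does not describe this situation.

### 1.2 Multiple Testing of Large Submatrices

Let $X\sim N_p(\mu,\Sigma)$ have precision matrix $\Omega=(\omega_{i,j})$. Let $\mathcal J_1,\dots,\mathcal J_M$ be disjoint subsets of $\{1,\dots,p\}$ with sizes $L_1,\dots,L_M$. The hypotheses are
$$H_{0,m,h}:\ \Omega_{\mathcal J_m\times\mathcal J_h}=0,\qquad 1\le m<h\le M. \tag{1}$$

Liu (2013) established FDR control for single entries. Theorem 3 of Xia, Cai and Cai (2018), which is the result we strengthen, gives FDR and FDP control for (1) using sums of squares. It assumes fixed group sizes, polynomial growth of $p$, and a bound on the number of strongly linked groups. Its conditions on the initial estimators are verified for column sparsity $s=o\{n^{1/2}/(\log p)^{3/2}\}$.

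Growing index sets have been treated with maximum statistics. Xie and Kang (2017) control the family-wise error rate for marginal dependence between regions, and Chang et al. (2018) construct maximum-norm confidence regions for sets of entries of $\Omega$. These methods are designed for alternatives with a large entry. Wei (2026) allows groups of any size and arbitrary dependence, for exactly Gaussian statistics with known within-group covariance, and bounds the FDR at nominal level $\alpha$ by a quantity of order $\alpha\log(1/\alpha)$. We know of no earlier procedure for (1) that attains the nominal FDR and the optimal Frobenius separation for large groups.

Two difficulties arise. First, the joint tail behavior of the statistics must be controlled uniformly over submatrices of very different sizes. We estimate a direction for each submatrix on one part of the sample and test along it on another. This device comes from the cross U-statistics of Kim and Ramdas (2024) and Shekhar, Kim and Ramdas (2023). We show that it makes the conditional correlation matrix of all $M(M-1)/2$ statistics well conditioned, whatever the group sizes. Second, biases that are negligible in each entry accumulate over a large submatrix. We determine how much bias can be tolerated and construct estimators that meet this requirement.

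We also prove lower bounds for the separation rate and for the sparsity. One of them indicates that large groups create a computational barrier at $s\approx n^{1/3}$, which is absent for bounded groups.

### 1.3 Structure of the Paper

Section 2 constructs the statistic for one submatrix, and Section 3 gives its null distribution and power. Section 4 presents the multiple testing procedure, the main theorem and the lower bounds. Section 5 discusses limitations. The proofs are in the Appendix.

## 2 Testing A Given Submatrix

### 2.1 Notation and Definitions

We observe $N$ independent copies of $X$. An orthogonal transformation turns them into $N-1$ independent $N_p(0,\Sigma)$ vectors. We divide these into parts $\mathcal D_0,\mathcal D_1,\mathcal D_2$ of size $n=\lfloor(N-1)/3\rfloor$. Sample covariance matrices are uncentered.

For a matrix $A$ with singular values $\sigma_1\ge\sigma_2\ge\cdots$, let $\|A\|=\sigma_1$, $\|A\|_{(r)}=\sum_{i\le r}\sigma_i$ and $\|A\|_{S_4}=(\sum_i\sigma_i^4)^{1/4}$. Write $\|A\|_F$ for the Frobenius norm, $\langle\cdot,\cdot\rangle$ for its inner product, and $\|A\|_{L_1}$ for the largest column $\ell_1$ norm.

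Let $\mathcal H$ be the set of pairs $a=(m,h)$ with $m<h$, and let $\mathcal H_0$ be the set of true nulls. Their cardinalities are $\mathcal M$ and $\mathcal M_0$. We write $A_a=A_{\mathcal J_m\times\mathcal J_h}$, and $A_{\cdot m}$ for the columns indexed by $\mathcal J_m$. Put
$$K_a=L_mL_h,\quad L=\max_mL_m,\quad \ell=\log M,\quad \ell_*=\log(np),\quad \lambda=(\log p/n)^{1/2},$$
and let $G(t)=1-\Phi(t)$ be the standard normal tail.

Fix a known constant $C_0>1$, and let $\mathcal P$ be the set of symmetric $p\times p$ matrices with eigenvalues in $[C_0^{-1},C_0]$. Following Ren et al. (2015), define for $s\ge1$
$$\mathcal G(s)=\Big\{\Omega\in\mathcal P:\ \max_j\sum_i\min(1,|\omega_{i,j}|/\lambda)\le s\Big\}.$$
This class contains every $\Omega\in\mathcal P$ with at most $s$ nonzero entries per column. Positive constants $c,C$ depend only on $C_0$ and may change from line to line. The dimension, the groups, $s$ and $\Omega$ may all vary with $n$.

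### 2.2 Testing Procedure

Let $\Theta\in\mathcal P$ be a pilot estimator of $\Omega$ computed from $\mathcal D_0$, and put $\Delta=\Theta-\Omega$. For a sample covariance matrix $S$, the debiased estimator of Janková and van de Geer (2015) is
$$T(\Theta,S)=2\Theta-\Theta S\Theta=\Omega-B-\Theta(S-\Sigma)\Theta,\qquad B=\Delta\Sigma\Delta. \tag{2}$$
Let $T'$ and $T''$ be this estimator with $S$ computed from $\mathcal D_1$ and $\mathcal D_2$ respectively.

For $a=(m,h)$, define the direction $A_a=T_a'/\|T'_a\|_F$. For $X_k\in\mathcal D_2$, put
$$Y_k=\Theta X_k,\qquad \xi_{k,a}=Y_{k,\mathcal J_m}^\top A_aY_{k,\mathcal J_h}.$$
Let $\hat\theta_a$ be the empirical variance of $\xi_{1,a},\dots,\xi_{n,a}$. The test statistic is
$$W_a=n^{1/2}\langle A_a,T_a''\rangle/\hat\theta_a^{1/2}, \tag{3}$$
and large positive values are evidence against the null.

### 2.3 Pilot Estimators

**The basic pilot.** Let $S_0$ be the sample covariance matrix of the first half of $\mathcal D_0$. For a sufficiently large constant $\kappa=\kappa(C_0)$, compute the CLIME columns (Cai, Liu and Luo, 2011)
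$$\tilde\omega_j\in\arg\min\{|w|_1:\ |S_0w-e_j|_\infty\le\kappa\lambda\},$$
with $\tilde\omega_j=0$ if the constraint is infeasible. Then take
$$\Theta^{(0)}\in\arg\min_{\Theta\in\mathcal P}\ \max_j\big\{|\Theta e_j-\tilde\omega_j|_1+\lambda^{-1}|\Theta e_j-\tilde\omega_j|_2^2\big\}. \tag{4}$$
These are convex programs of polynomial size. Solving (4) to additive accuracy $\lambda$ is enough for all results below.

**The refined pilot.** By Hölder's inequality for Schatten norms,
$$\|B_a\|_F\le C_0\|\Delta_{\cdot m}\|_{S_4}\|\Delta_{\cdot h}\|_{S_4}. \tag{5}$$
The right side is large when the errors of many columns in a group point in the same direction. The following refinement removes such alignment.

Split the second half of $\mathcal D_0$ into $J=\lceil\log n\rceil$ folds of size $n'=\lfloor n/(2J)\rfloor$, with sample covariance matrices $S_1,\dots,S_J$. For $1\le r\le L_m$, put
$$\varrho=\ell_*^{-3},\qquad \gamma_{m,r}=\{L_m/(rn')\}^{1/2},\qquad \tau_{m,r}=(\varrho\ell_*\gamma_{m,r})^{1/2}.$$
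Call $(m,r)$ *active* if $\tau_{m,r}\le\varrho$.

For active $(m,r)$, let $\mathcal N_{m,r}$ be the set of $p\times L_m$ matrices whose entries lie in $\gamma_{m,r}\mathbb Z$ and have absolute sum at most $8L_m\varrho$. For each member, fix a singular value decomposition and form $U=\sum_{i\le r}u_iv_i^\top$ from its leading singular vectors. Let $\mathcal U_{m,r}$ be the set of these matrices $U$. Define the seminorm
$$|A|_{\mathcal U}=\max_{(m,r)\text{ active}}\ \max_{U\in\mathcal U_{m,r}}\frac{|\langle A_{\cdot m},U\rangle|}{r\tau_{m,r}},$$
where an empty maximum is zero. With $\mathcal K=\{\Theta\in\mathcal P:\|\Theta-\Theta^{(0)}\|_{L_1}\le\varrho\}$, compute
$$\Theta^{(j)}\in\arg\min_{\Theta\in\mathcal K}|T(\Theta^{(j-1)},S_j)-\Theta|_{\mathcal U},\qquad j=1,\dots,J. \tag{6}$$

The refined pilot is $\Theta^{(J)}$. It is a minimum distance estimator in the spirit of Yatracos (1985), and (6) is not a polynomial-time computation. Its analysis uses random rounding, as in Maurey's empirical method (Pisier, 1981) and Achlioptas and McSherry (2007).

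## 3 Theories on Testing A Given Submatrix

### 3.1 Asymptotic Null Distribution

Our basic condition does not involve the group sizes.

**(C1)** $\Omega\in\mathcal G(s)$, $s\log p=o(n)$, $M\to\infty$ and $\log M=o(n^{1/5})$.

Given a deterministic sequence $\delta_n\to0$, call a pair $a$ *regular* if
$$n\|B_a\|_F^2\le\delta_n\big(\ell^{-1}+K_a^{1/2}\ell^{-3/2}\big). \tag{7}$$
Regularity depends on the data only through the pilot. The next two theorems hold for any pilot in $\mathcal P$ computed from $\mathcal D_0$, and for any $\delta_n\to0$.

**Theorem 1.** *Under (C1), there are random variables $Z_a$ such that*
$$\max_{a\in\mathcal H_0,\ a\text{ regular}}|W_a-Z_a|=o_P(\ell^{-1/2}),\qquad \max_{a\in\mathcal H}\ \sup_{t\le2\sqrt\ell}\Big|\frac{\mathsf P(Z_a\ge t)}{G(t)}-1\Big|\to0.$$

**Remark 1.** The reference distribution is standard normal for every submatrix. No eigenvalues have to be estimated, and no quantile transformation is needed.

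### 3.2 Asymptotic Power

For a constant $C_*$, define the set of detectable interactions
$$\mathcal S=\big\{a\in\mathcal H:\ n\|\Omega_a\|_F^2\ge C_*\big(\sqrt{K_a\ell}+\ell\big)\big\}. \tag{8}$$

**Theorem 2.** *There is a constant $C_*=C_*(C_0)$ such that, under (C1), with probability tending to one, $W_a\ge2\sqrt\ell$ for all regular $a\in\mathcal S$.*

We fix this $C_*$ from now on. To illustrate (8), take an $L\times L$ submatrix with $L\ge\sqrt\ell$ and with $Lk$ nonzero entries of equal magnitude. It belongs to $\mathcal S$ once this magnitude exceeds $C\ell^{1/4}(nk)^{-1/2}$. For large $k$ this is far below the standard error of one entry.

## 4 Multiple Testing of Submatrices with FDR Control

### 4.1 Multiple Testing Procedure

Let $R(t)=\sum_{a\in\mathcal H}I\{W_a\ge t\}$, and let $R_0(t)$ be the same sum over $\mathcal H_0$. Fix $\alpha\in(0,1)$. We use a one-sided form of the truncated Benjamini–Hochberg rule of Liu (2013) and Xia, Cai and Cai (2018).

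1. Compute the statistics (3).
2. With $t_{\mathcal M}=(2\log\mathcal M-2\log\log\mathcal M)^{1/2}$, set
$$\hat t=\inf\{t\le t_{\mathcal M}:\ \mathcal MG(t)\le\alpha(R(t)\vee1)\}. \tag{9}$$
If this set is empty, put $\hat t=(2\log\mathcal M)^{1/2}$.
3. Reject the hypotheses with $W_a\ge\hat t$.

Write $\mathrm{FDP}=R_0(\hat t)/(R(\hat t)\vee1)$ and $\mathrm{FDR}=\mathsf E(\mathrm{FDP})$.

### 4.2 Theoretical Properties

We consider three settings.

**(S1)** The basic pilot is used, and $s^2(s\wedge L)(L\wedge\sqrt\ell)\,\ell\,(\log p)^2=o(n)$.

**(S2)** The refined pilot is used, and $s^2\{\log(np)\}^7=o(n)$.

**(S3)** The basic pilot is used, and $Ms\,\ell^{3/2}\log p=o(|\mathcal S|)$.

**Proposition 1.** *Assume (C1). Under (S1) or (S2), there is $\delta_n\to0$ such that all pairs are regular with probability tending to one. Under (S3), there is $\delta_n\to0$ such that the number of irregular pairs is $o_P(|\mathcal S|)$.*

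The following is our main result.

**Theorem 3.** *Assume (C1) and one of (S1), (S2), (S3). Then for every $\varepsilon>0$,*
$$\mathsf P\big(\mathrm{FDP}\le\alpha\mathcal M_0/\mathcal M+\varepsilon\big)\to1\qquad\text{and}\qquad\limsup_{n\to\infty}\mathrm{FDR}\le\alpha.$$
*Under (S1) or (S2), all hypotheses in $\mathcal S$ are rejected with probability tending to one. Under (S3), the rejected fraction of $\mathcal S$ tends to one in probability.*

**Corollary 1.** *If in addition $|\mathcal S|\ge\alpha^{-1}\sqrt{\log\mathcal M}$, then $\mathrm{FDP}-\alpha\mathcal M_0/\mathcal M\to0$ in probability and $\mathrm{FDR}-\alpha\mathcal M_0/\mathcal M\to0$.*

**Remark 2.** For bounded $L$, condition (S1) reads $s^2(\log p)^2\log M=o(n)$. This is implied by the sparsity condition of Xia, Cai and Cai (2018). Their assumptions on the number of strongly linked groups, on the polynomial growth of $p$ and on $\mathcal M_0/\mathcal M$ are not needed. Condition (S2) keeps their sparsity exponent $1/2$ for all group sizes. Condition (S1) covers all group sizes in polynomial time once $s^3(\log p)^{7/2}=o(n)$.

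**Remark 3.** Setting (S3) trades ultra-sparsity for an abundance of interactions. It is possible because a group can interact with many more groups than any of its members does.

For an example, let $q\asymp n/(\log n)^4$ be a power of two and let $L=\lceil(\log n)^3\rceil$. Index $M=q^2$ groups of size $L$ by the points of the affine plane over $\mathbb F_q$, and choose $L$ classes of parallel lines. On each line of the $i$th class, give the $i$th variables of its $q$ groups the precision block $I+H/(2\sqrt q)$, where $H$ is a symmetric Hadamard matrix. Then we may take $C_0=2$ and $s=q$, and $|\mathcal S|=ML(q-1)/2$ for large $n$. Thus (C1) and (S3) hold with $s$ nearly linear in $n$.

### 4.3 Optimality

In this subsection all groups have size $L$, and $\mu=0$.

**Theorem 4.** *Let $M\to\infty$, $(\log p)^2=o(n)$ and $\log p\le s=o(n)$. Consider any procedure whose FDR at $\Omega=I$ is at most $\alpha+o(1)$.*

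*(i) There is $\Omega\in\mathcal G(s)$ with $\max_an\|\Omega_a\|_F^2\ge c(L\sqrt\ell+\ell)$ under which the procedure rejects nothing with probability at least $1-\alpha-o(1)$.*

*(ii) If $(Ls)^2=o(p)$, the same holds with $cLs^2/n$ in place of $c(L\sqrt\ell+\ell)$.*

Part (i) matches (8) for every $L$, including $L>n$. For one test of marginal independence, the rate $L/n$ appears in Ramdas et al. (2016). In the setting of part (ii), no procedure can combine FDR control with detection of all of $\mathcal S$ once $s^2/(n\ell)\to\infty$. The use of weak common neighbors in its proof follows the single-entry bound of Ren et al. (2015).

The last result concerns the gap between (S1) and (S2).

**Theorem 5.** *Let $s\ge4$, $s^2=o(n)$ and $(Ls)^2=o(p)$, and let $D=D_n$ be a positive integer. There is a prior on matrices $\Omega\in\mathcal G(s)$ satisfying*
$$n\|\Omega_{(1,2)}\|_F^2\ge\frac{cLs^2(s\wedge\sqrt L)}{nD^2}$$
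*such that, uniformly over polynomials $f$ of degree at most $D$ in the data,*
$$|\mathsf E_1f-\mathsf E_0f|\le o(1)\,\{\mathrm{Var}_0(f)\}^{1/2}.$$
*Here $\mathsf E_1$ refers to the prior mixture and $\mathsf E_0$ to $\Omega=I$.*

**Remark 4.** If $L\ge s^2$ and $s^3/(nD^2\ell)\to\infty$, these alternatives have $(1,2)\in\mathcal S$. Any procedure that controls the FDR and detects all of $\mathcal S$ then distinguishes the two distributions, but no polynomial of degree $D$ separates them. For polylogarithmic $D$, this matches (S1) up to logarithmic factors.

Such a bound is standard evidence of computational hardness (Kunisky, Wein and Bandeira, 2022). It is not a proof for all polynomial-time algorithms. Related barriers are known for submatrix detection (Ma and Wu, 2015) and for linear functionals in sparse regression (Xie and Huang, 2026).

## 5 Discussions

Our results are asymptotic, and we have not studied the procedure numerically. Sample splitting costs a constant factor in the separation, and we have not determined the best constant or the best logarithmic factors in the sparsity conditions. The lower bounds concern groups of equal size. For very unequal sizes, sparsity may allow a smaller separation than (8).

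For intermediate group sizes, (S1) involves $s\wedge L$ whereas Theorem 5 involves $s\wedge\sqrt L$. We leave this gap open.

## Appendix: Proofs

### A.1 Standard Results

Besides Gaussian concentration and the inequalities of Bernstein and Anderson, we use the following facts.

**(F1)** (Laurent and Massart, 2000.) Let $Y_1,\dots,Y_k$ be independent $N(0,V)$ vectors with $\|V\|\le C$. For fixed $A$ and $x>0$, with probability at least $1-2e^{-x}$,
$$\Big|k^{-1}\sum_iY_i^\top AY_i-\operatorname{tr}(AV)\Big|\le C\big(\|A\|_F\sqrt{x/k}+\|A\|x/k\big).$$
Also, consider a nonnegatively weighted sum of independent $\chi_1^2$ variables, with total weight $w$ and largest weight $w_*$. It is below $w/2$ with probability at most $\exp\{-w/(16w_*)\}$.

**(F2)** (Raskutti, Wainwright and Yu, 2010, Theorem 1.) If $\Omega\in\mathcal P$, then with probability at least $1-Ce^{-cn}$, we have $(v^\top S_0v)^{1/2}\ge c|v|_2-C\lambda|v|_1$ for all $v$.

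**(F3)** (Tropp, 2012, Theorem 1.6.) Let a $p\times k$ matrix with $k\le p$ have independent centered entries bounded by $\gamma$. Suppose the variances in each row and each column sum to at most $v$. Then its operator norm is at most $C\{(v\log2p)^{1/2}+\gamma\log2p\}$ with probability at least $1/2$.

**(F4)** (Zaitsev, 1987, Theorem 1.1.) Let $\zeta_1,\dots,\zeta_n$ be i.i.d. centered vectors of dimension at most two, with $\mathsf Ee^{c|\zeta_1|_2}\le2$ and covariance matrix at least $cI$. Let $g$ be centered Gaussian with the same covariance. For any Borel set $F$ with $\eta$-neighborhood $F^\eta$,
$$\mathsf P\Big(n^{-1/2}\sum_k\zeta_k\in F\Big)\le\mathsf P(g\in F^\eta)+Ce^{-c\eta\sqrt n}.$$
The same holds with the two vectors exchanged. The stated assumptions give Zaitsev's Bernstein condition with parameter $O(n^{-1/2})$.

**(F5)** (Hypercontractivity; Nelson, 1973.) If $g,g'$ are jointly normal and standard, with correlation $\rho$, then $\mathsf P(g\ge t,g'\ge t)\le G(t)^{2/(1+|\rho|)}$.

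**(F6)** (Kunisky, Wein and Bandeira, 2022.) Let $z$ be a standard Gaussian vector, and let $x$ be an independent random vector with finitely many values. Project the likelihood ratio of $x+z$ to $z$ onto the polynomials of degree at most $D$. The squared $L^2$ norm of the projection is $\sum_{d=0}^D\mathsf E\langle x,x'\rangle^d/d!$, where $x'$ is an independent copy of $x$.

### A.2 Proof of Proposition 1

Write $\Delta^{(j)}=\Theta^{(j)}-\Omega$.

**Lemma 1.** *Under (C1), with probability tending to one, $\|\Delta^{(0)}\|_{L_1}\le Cs\lambda$ and $\max_j|\Delta^{(0)}e_j|_2^2\le Cs\lambda^2$.*

*Proof.* By (F1) and a union bound, all entries of $S_0\Omega-I$ are at most $\kappa\lambda$ in absolute value with probability tending to one. Work on this event and that of (F2).

Put $v=\tilde\omega_j-\Omega e_j$. At most $s$ entries of $\Omega e_j$ have magnitude at least $\lambda$, and the others have absolute sum at most $s\lambda$. Hence $|\tilde\omega_j|_1\le|\Omega e_j|_1$ gives
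$$|v|_1\le2\sqrt s|v|_2+2s\lambda.$$
Also $v^\top S_0v\le2\kappa\lambda|v|_1$, so (F2) gives $|v|_2^2\le C\lambda|v|_1+C\lambda^2|v|_1^2$. As $s\lambda^2\to0$, these inequalities imply $|v|_2^2\le Cs\lambda^2$ and $|v|_1\le Cs\lambda$.

The objective in (4) is therefore at most $Cs\lambda$ at $\Omega$, and hence at $\Theta^{(0)}$. The triangle inequality completes the proof. ∎

**Lemma 2.** *Under (C1) and (S2), with probability tending to one, $\|\Delta^{(J)}_{\cdot m}\|_{S_4}^4\le CL_m/(n\ell_*^2)$ for all $m$.*

*Proof.* Since $s\lambda=o(\varrho)$, Lemma 1 allows us to assume $\Omega\in\mathcal K$. Then every $\Theta\in\mathcal K$ satisfies $\|\Theta-\Omega\|\le\|\Theta-\Omega\|_{L_1}\le2\varrho$. Define
$$[A]=\max_m\max_{r\le L_m}\frac{\|A_{\cdot m}\|_{(r)}}{r\tau_{m,r}}.$$
By von Neumann's trace inequality, $|A|_{\mathcal U}\le[A]$.

*Step 1: we show that $[\Theta-\Omega]\le|\Theta-\Omega|_{\mathcal U}+C$ for all $\Theta\in\mathcal K$.* Fix $(m,r)$, drop the subscripts of $\gamma$ and $\tau$, and let $E=(\Theta-\Omega)_{\cdot m}$. If $(m,r)$ is inactive, then $\|E\|_{(r)}\le2r\varrho\le2r\tau$.

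If $(m,r)$ is active, then $\gamma\ell_*\le\tau\le\varrho$. Round each entry of $E$, independently and without bias, to an adjacent multiple of $\gamma$. The rounded matrix $\tilde E$ satisfies
$$|\tilde E_{ij}-E_{ij}|\le\gamma,\qquad \mathrm{Var}(\tilde E_{ij})\le\gamma|E_{ij}|,\qquad \mathsf E|\tilde E_{ij}|=|E_{ij}|.$$
Each row and column of $E$ has $\ell_1$ norm at most $2\varrho$, because $\Theta-\Omega$ is symmetric. By (F3), $\|\tilde E-E\|\le C\tau$ with probability at least $1/2$. By Markov's inequality, $\tilde E\in\mathcal N_{m,r}$ with probability at least $3/4$. Choose a realization with both properties. Its associated matrix $U$ has nuclear norm $r$, so
$$\langle E,U\rangle\ge\|\tilde E\|_{(r)}-Cr\tau\ge\|E\|_{(r)}-2Cr\tau.$$

*Step 2: the noise.* Let $(m,r)$ be active. There are at most $(2d+1)^k$ vectors in $\mathbb Z^d$ with $\ell_1$ norm at most $k$. Hence
$$\log|\mathcal U_{m,r}|\le CL_m\varrho\ell_*/\gamma=Cn'r\tau^2,\qquad n'r\tau^2\ge\ell_*^2.$$
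Each $U$ has $\|U\|_F=\sqrt r$ and $\|U\|=1$. Condition on $\Theta^{(j-1)}$, and apply (F1) with $x$ a large constant multiple of $n'r\tau^2$. Outside an event of probability $2e^{-\ell_*^2}$,
$$\max_{U\in\mathcal U_{m,r}}\big|\langle\{\Theta^{(j-1)}(S_j-\Sigma)\Theta^{(j-1)}\}_{\cdot m},U\rangle\big|\le C(r\tau+r\tau^2)\le Cr\tau.$$
There are at most $pJ$ triples $(m,r,j)$, so all these bounds hold with probability tending to one.

*Step 3: contraction.* By (6), we have $|\Delta^{(j)}|_{\mathcal U}\le2|T(\Theta^{(j-1)},S_j)-\Omega|_{\mathcal U}$. Steps 1 and 2 together with (2) give
$$[\Delta^{(j)}]\le C+2[\Delta^{(j-1)}\Sigma\Delta^{(j-1)}]\le C+4C_0\varrho\,[\Delta^{(j-1)}].$$
Since $\gamma_{m,r}\ge n^{-1/2}$, we have $[\Delta^{(0)}]\le n^{1/4}$. For large $n$ we also have $4C_0\varrho\le e^{-1}$, and so $[\Delta^{(J)}]\le C$.

Thus the $r$th singular value of $\Delta^{(J)}_{\cdot m}$ is at most $C\tau_{m,r}$, and
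$$\|\Delta^{(J)}_{\cdot m}\|_{S_4}^4\le\frac{C\varrho^2\ell_*^2L_m}{n'}\sum_{r\le L_m}\frac1r\le\frac{C\varrho^2\ell_*^4L_m}{n}=\frac{CL_m}{n\ell_*^2}.\qquad∎$$

*Proof of Proposition 1.* As $B$ is symmetric, we may label each pair so that $L_m\le L_h$. Work on the events of the lemmas.

Under (S1), Lemma 1 gives $\|\Delta_{\cdot m}\|_F^2\le CL_ms\lambda^2$ and
$$\|\Delta_{\cdot h}\|^2\le\min(\|\Delta_{\cdot h}\|_F^2,\|\Delta\|_{L_1}^2)\le C(s\wedge L)s\lambda^2.$$
Hence $n\|B_a\|_F^2\le CL_ms^2(s\wedge L)(\log p)^2/n$. Now (7) follows from
$$L_m\le\ell\,(L\wedge\sqrt\ell)\big(\ell^{-1}+K_a^{1/2}\ell^{-3/2}\big).$$

Under (S2), Lemma 2 and (5) give $n\|B_a\|_F^2\le CK_a^{1/2}\ell_*^{-2}$. This is (7) with $\delta_n=C\ell_*^{-1/2}$.

Under (S3), use $\|\Delta\|\le C_0$ to obtain, for each $m$,
$$\sum_hn\|B_{\mathcal J_m\times\mathcal J_h}\|_F^2\le n\|\Delta_{\cdot m}^\top\Sigma\Delta\|_F^2\le CL_ms\log p.$$
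An irregular pair whose smaller group is $m$ contributes at least $\delta_nL_m\ell^{-3/2}$ to this sum. So there are at most $CMs\ell^{3/2}\log p/\delta_n$ irregular pairs. Take $\delta_n=(Ms\ell^{3/2}\log p/|\mathcal S|)^{1/2}$. ∎

### A.3 Proofs of Theorems 1 and 2

Given $\Theta$, the vector $\Theta X$ has covariance $V=\Theta\Sigma\Theta$, whose eigenvalues lie in $[C_0^{-3},C_0^3]$. Put $\Psi_a=\Omega_a-B_a$ and $E_a=T_a'-\Psi_a$.

**Lemma 3.** *Under (C1), there is a constant $C_1\ge1$ such that, with probability tending to one, the following hold for all $a$:*

*(i) $|\langle E_a,\Psi_a\rangle|\le C\|\Psi_a\|_F\sqrt{\ell/n}$;*

*(ii) $n\|E_a\|_F^2\le C(K_a+\ell)$;*

*(iii) $n\|T'_a\|_F^2\ge cK_a$ whenever $K_a\ge C_1\ell$.*

*Proof.* Condition on $\Theta$. It suffices to prove each bound for a fixed $a$ with failure probability $O(M^{-4})$. Part (i) is (F1) with $x=4\ell$.

Let $F$ and $H$ be the $n\times L_m$ and $n\times L_h$ data matrices of $(\Theta X)_{\mathcal J_m}$ and $(\Theta X)_{\mathcal J_h}$ on $\mathcal D_1$. Then $-nE_a=F^\top H-\mathsf EF^\top H$.

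For (ii), take an independent copy $(\tilde F,\tilde H)$, and put $F_\pm=(F\pm\tilde F)/\sqrt2$ and $H_\pm=(H\pm\tilde H)/\sqrt2$. Then
$$F^\top H-\tilde F^\top\tilde H=F_+^\top H_-+F_-^\top H_+,$$
and each term on the right is distributed as $F^\top\tilde H$. By Jensen's inequality, the $L^q$ norm of $n\|E_a\|_F$ is at most twice that of $\|F^\top\tilde H\|_F$.

Given $F$, Gaussian concentration bounds the latter norm by $C(\sqrt{L_h}\|F\|_F+\sqrt q\|F\|)$. For $q\le n$, the $L^q$ norms of $\|F\|_F$ and $\|F\|$ are at most $C\sqrt{nL_m}$ and $C\sqrt{n+L_m}$. So the $L^q$ norm of $n\|E_a\|_F$ is at most $C\sqrt{n(K_a+q)}$. Markov's inequality with $q=4\ell$ gives (ii).

For (iii), write $H=\mathsf E(H\mid F)+H_0$. The matrix $H_0$ is independent of $F$, and its rows have a covariance matrix with eigenvalues in $[c,C]$. Given $F$, the matrix $nT_a'$ is a translate of the centered Gaussian matrix $-F^\top H_0$. By Anderson's inequality, it suffices to bound the lower tail of $\|F^\top H_0\|_F^2$.

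Outside an event of probability $2e^{-cn}$, we have $\|F\|_F^2\ge cnL_m$ and $\|F\|^2\le C(n+L_m)$. Given such an $F$, the variable $\|F^\top H_0\|_F^2$ is a weighted sum of $\chi_1^2$ variables with $w\ge cnK_a$ and $w_*\le C(n+L_m)$. By (F1), it is below $w/2$ with probability at most $e^{-c(K_a\wedge n)}$. This is at most $M^{-4}$ when $C_1$ and $n$ are large. ∎

Now condition on $\mathcal D_0$ and $\mathcal D_1$, and define
$$\theta_a=\mathrm{Var}(\xi_{1,a}),\qquad Z_a=-\frac{\sum_k(\xi_{k,a}-\mathsf E\xi_{k,a})}{(n\theta_a)^{1/2}},\qquad \mu_a=\frac{n^{1/2}\langle A_a,\Psi_a\rangle}{\theta_a^{1/2}}.$$
By (2),
$$W_a=(Z_a+\mu_a)(\theta_a/\hat\theta_a)^{1/2}. \tag{10}$$

For any coefficient vector $x=(x_a)$, we have $\sum_ax_a\xi_{1,a}=Y_1^\top QY_1$, where $Q$ is symmetric with blocks $Q_a=x_aA_a/2$. These blocks are disjoint and $\|A_a\|_F=1$, so $\|Q\|_F^2=|x|_2^2/2$. Therefore
$$\mathrm{Var}\Big(\sum_ax_a\xi_{1,a}\Big)=2\|V^{1/2}QV^{1/2}\|_F^2\in\big[C_0^{-6}|x|_2^2,\ C_0^6|x|_2^2\big].$$
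In particular, with $\rho_{ab}=\mathrm{Corr}(Z_a,Z_b)$,
$$c\le\theta_a\le C,\qquad |\rho_{ab}|\le1-c\quad(a\ne b),\qquad \sum_b\rho_{ab}^2\le C. \tag{11}$$

By (F1) with $k=1$, the centered $\xi_{k,a}$ are uniformly subexponential. So (F4) applies to each $Z_a$ and each pair $(Z_a,Z_b)$. Take $\eta=C\ell/\sqrt n$, with $C$ large enough that the additive error in (F4) is at most $M^{-10}$. The normal hazard rate at $t$ is at most $1+\max(t,0)$, and $\eta\sqrt\ell=o(1/\ell)$ by (C1). Hence
$$\mathsf P(Z_a\ge t)=G(t)\{1+o(1/\ell)\}\qquad\text{whenever }G(t)\ge M^{-3}. \tag{12}$$
This holds uniformly in $a$, $t$ and the conditioning. Applying (F4) to both tails also shows that $\max_a|Z_a|\le3\sqrt\ell$ with probability tending to one.

To control $\hat\theta_a$, truncate the centered $\xi_{k,a}$ at $C(\ell+\log n)$. With probability tending to one this changes none of them, and it changes their second moments by $O(1/n)$. Bernstein's inequality for the truncated squares gives
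$$\max_a|\hat\theta_a/\theta_a-1|=O_P\big\{\sqrt{\ell/n}+\ell(\ell+\log n)^2/n\big\}=o_P(1/\ell). \tag{13}$$

*Proof of Theorem 1.* The tail statement follows from (12). Let $a$ be a regular null, so that $\Psi_a=-B_a$, and put $\beta^2=n\|B_a\|_F^2$.

If $K_a<C_1\ell$, then $|\mu_a|\le C\beta\le C\sqrt{\delta_n/\ell}$ by (7). Otherwise $\beta^2\le2\delta_nK_a^{1/2}\ell^{-3/2}$, and parts (i) and (iii) of Lemma 3 give
$$|\mu_a|\le\frac{C(\beta^2+\beta\sqrt\ell)}{K_a^{1/2}}\le C\big\{\delta_n\ell^{-3/2}+\delta_n^{1/2}(K_a\ell)^{-1/4}\big\}\le C\sqrt{\delta_n/\ell}.$$
The result now follows from (10), (13) and the bound on $\max_a|Z_a|$. ∎

*Proof of Theorem 2.* Let $a\in\mathcal S$ be regular, and put $d^2=n\|\Psi_a\|_F^2$. By (7) and (8), $d^2\ge\frac12C_*\sqrt{\ell(K_a+\ell)}$ for large $n$. If $C_*$ is large, parts (i) and (ii) of Lemma 3 give
$$\mu_a\ge c\,\frac{d^2-Cd\sqrt\ell}{d+C\sqrt{K_a+\ell}}\ge c\min\Big\{d,\ \frac{d^2}{\sqrt{K_a+\ell}}\Big\}\ge c\sqrt{C_*\ell}.$$
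Choose $C_*$ so that the last expression is at least $6\sqrt\ell$. Then apply (10), (13) and $\max_a|Z_a|\le3\sqrt\ell$. ∎

### A.4 Proofs of Theorem 3 and Corollary 1

We follow the variance and discretization scheme of Liu (2013), with (11) in place of a dependence assumption. Put $u_0=G(t_{\mathcal M})/2$, and note that
$$\mathcal MG(t_{\mathcal M})\sim\sqrt{\log\mathcal M}/(2\sqrt\pi)\to\infty. \tag{14}$$

**Lemma 4.** *Assume (C1), and let $\mathcal A\subset\mathcal H$ be determined by $\mathcal D_0$ and $\mathcal D_1$. Then*
$$\sup_{t:\,G(t)\ge u_0}\frac{\big|\sum_{a\in\mathcal A}I\{Z_a\ge t\}-|\mathcal A|G(t)\big|}{\mathcal MG(t)}\to0\quad\text{in probability}.$$

*Proof.* Condition on $\mathcal D_0$ and $\mathcal D_1$, and write $u=G(t)\ge u_0$. By (F4) and (F5), for $a\ne b$,
$$\mathsf P(Z_a\ge t,Z_b\ge t)\le u^{2/(1+|\rho_{ab}|)}\{1+o(1/\ell)\}.$$
If $|\rho_{ab}|\le\ell^{-3}$, the right side is $u^2\{1+o(1/\ell)\}$, because $\log(1/u)\le2\ell$. By (11), each $a$ has at most $C\ell^6$ remaining partners $b$, and for these the right side is at most $Cu^{1+c}$.

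Combining this with (12) and $u\ge1/\mathcal M$, we obtain
$$\mathsf E\Big[\frac{\sum_{a\in\mathcal A}I\{Z_a\ge t\}-|\mathcal A|u}{\mathcal Mu}\Big]^2\le\frac C{\mathcal Mu}+\frac{C\ell^6}{\mathcal M^{c}}+o(1/\ell)=\frac C{\mathcal Mu}+o(1/\ell).$$

Fix $\varepsilon\in(0,1)$ and consider the grid $u_i=\min\{1,u_0(1+\varepsilon)^i\}$, which has $O(\ell/\varepsilon)$ points. The sum of the above bounds over the grid is $O\{1/(\varepsilon\mathcal Mu_0)\}+o(1/\varepsilon)$, which tends to zero. So the maximum over the grid is $o_P(1)$. By monotonicity between grid points, the supremum in the lemma is at most $\varepsilon+o_P(1)$. ∎

Choose $\delta_n$ as in Proposition 1. Let $\mathcal B$ be the set of irregular pairs, and apply Lemma 4 to $\mathcal A=\mathcal H_0\setminus\mathcal B$. A shift of size $o(\ell^{-1/2})$ changes $G(t)$ by a factor $1+o(1)$, uniformly over $t\le2\sqrt\ell$. Theorem 1 therefore gives, uniformly over $t\le t_{\mathcal M}$,
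$$|R_0(t)-\mathcal M_0G(t)|\le o_P(1)\,\mathcal MG(t)+|\mathcal B|. \tag{15}$$

We always have $\hat t\le2\sqrt\ell$. By Theorem 2, all of $\mathcal S\setminus\mathcal B$ is rejected with probability tending to one. Together with Proposition 1, this proves the power statements. It also shows that $|\mathcal B|/(R(\hat t)\vee1)=o_P(1)$ in each of the three settings.

Suppose first that the set in (9) is nonempty. It is closed, and it is bounded below because $\alpha<1$. Since $G$ is continuous and $R$ is nonincreasing, minimality gives $\mathcal MG(\hat t)=\alpha(R(\hat t)\vee1)$. Then (15) yields
$$\mathrm{FDP}=\alpha\mathcal M_0/\mathcal M+o_P(1). \tag{16}$$

Suppose instead that the set is empty. By Theorem 1 and a union bound, the probability that some regular null has $W_a\ge\sqrt{2\log\mathcal M}$ is at most $C\mathcal MG(\sqrt{2\log\mathcal M})+o(1)$, which tends to zero. So $\mathrm{FDP}=o_P(1)$ in this case. This proves the FDP bound, and the FDR bound follows because $0\le\mathrm{FDP}\le1$.

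Under the condition of Corollary 1, $R(t_{\mathcal M})\ge\{1-o_P(1)\}\alpha^{-1}\sqrt{\log\mathcal M}$. By (14), the point $t_{\mathcal M}$ belongs to the set in (9) with probability tending to one. Hence (16) holds, and the corollary follows. ∎

### A.5 Proof of Theorem 4(i)

At $\Omega=I$, the FDR equals the probability of making any rejection. It therefore suffices to construct a prior on the stated alternatives whose mixture is within $o(1)$ of the law at $\Omega=I$ in total variation.

For one pair of groups, let $\Sigma$ equal the identity except for an $L\times L$ cross-covariance block $\Gamma$ and its transpose. The corresponding block of $\Omega$ is $-\Gamma(I-\Gamma^\top\Gamma)^{-1}$, whose Frobenius norm is at least $\|\Gamma\|_F$. A Gaussian integral shows that the likelihood ratios against $\Omega=I$ satisfy
$$\mathsf E_0(\Lambda_\Gamma\Lambda_{\Gamma'})=\det(I-\Gamma'\Gamma^\top)^{-N}. \tag{17}$$

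We construct a prior on $\Gamma$ under which the average of (17) is at most $2M^{1/2}$. We then place the block at one of $\lfloor M/2\rfloor$ disjoint pairs of groups, chosen uniformly. Likelihood ratios for different pairs are independent under the null. So the $\chi^2$ divergence is at most $2M^{1/2}/\lfloor M/2\rfloor$, which tends to zero.

Put $c_1=1/128$ and $d=\lceil\sqrt\ell\rceil$. If $L<d$, take $\Gamma=(c_1\ell/N)^{1/2}e_1e_1^\top$. Then $\Omega\in\mathcal G(s)$ for large $n$, and (17) is at most $e^{2c_1\ell}$. Also $N\|\Gamma\|_F^2\ge c_1(L\sqrt\ell+\ell)/2$, as required.

Now let $L\ge d$. Fix $d$ disjoint sets of columns, each of size $L'=\lfloor L/d\rfloor\ge L/(2d)$. Let $\Pi$ be an $L\times L$ zero-one matrix in which each row has a single one in each of these sets, and zeros elsewhere. The positions of the ones are independent and uniform. By a Chernoff bound, the event $\mathcal E$ that all column sums are at most $\bar d=C\log p$ has probability at least $1/2$.

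The prior is the law of $\Gamma=b\Pi$ given $\mathcal E$, where $b^2=c_1/N$. Then
$$N\|\Gamma\|_F^2=c_1Ld\ge c_1(L\sqrt\ell+\ell)/2,\qquad \|\Omega-I\|_{L_1}\le2b\bar d\le C\lambda\sqrt{\log p}=o(1).$$
As $s\ge\log p$, it follows that $\Omega\in\mathcal G(s)$ for large $n$.

To bound (17), fix $\Pi$ and draw $\Pi'$ from the unconditioned law. Denote their rows by $\Pi_i$ and $\Pi_i'$. Let $Q=b^2\Pi'\Pi^\top$, with leading principal submatrices $Q^{(i)}$. Taking Schur complements gives
$$\det(I-Q)=\prod_{i=1}^L(1-f_i),\qquad f_i=b^2\langle\Pi_i',v_i\rangle,\qquad v_i=\Pi_i+\sum_{j<i}g_{ij}\Pi_j,$$
where $(g_{ij})_{j<i}=(I-Q^{(i-1)})^{-1}(Q_{ji})_{j<i}$. The vector $v_i$ depends only on the first $i-1$ rows of $\Pi'$.

Let $\mathcal E_{i-1}$ be the event that these $i-1$ rows have column sums at most $\bar d$. On this event, the first $i-1$ rows of $Q$ have column sums at most $b^2d\bar d\le1/2$. Hence $g_{ij}\ge0$ and $\sum_jg_{ij}\le1$. It follows that $v_i$ is nonnegative, that $|v_i|_\infty\le2$ and $|v_i|_1\le2d$, and that $0\le f_i\le2db^2\le1/2$.

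Therefore $(1-f_i)^{-N}\le\exp(2c_1\langle\Pi_i',v_i\rangle)$ on $\mathcal E_{i-1}$. Given the preceding rows, the expectation of this bound is at most
$$\exp(4c_1|v_i|_1/L')\le\exp(16c_1d^2/L).$$
Here we used the independence of the $d$ positions and the inequality $e^x\le1+2x$ on $[0,1]$. The event $\mathcal E$ for $\Pi'$ is contained in every $\mathcal E_{i-1}$, so iterated conditioning gives
$$\mathsf E\{\det(I-Q)^{-N}I_{\mathcal E}\}\le e^{16c_1d^2}\le M^{1/2}.$$
Conditioning on $\mathcal E$ at most doubles this bound. ∎

### A.6 Proofs of Theorem 4(ii) and Theorem 5

Both results use the same prior. Let $k=\lfloor s/4\rfloor$, let $1\le k_1\le k\wedge L$ be an integer, and let $0<\nu\le1$.

Using independent uniform permutations of $\mathcal J_1$ and $\mathcal J_2$, form $g=\lfloor L/k_1\rfloor$ disjoint *cells*, each containing $k_1$ variables from each of the two groups. From the other $p-2L$ variables, form $gk$ fixed disjoint *pools* of size $P=\lfloor(p-2L)/(gk)\rfloor$, and assign $k$ pools to each cell. Note that
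$$gk/P=O\{(Ls)^2/p\}\to0.$$

In each pool, independently choose one variable uniformly at random, and call it a child of the cell. All variables other than children are independent $N(0,1)$. Each child equals $\nu N^{-1/2}$ times the sum of the variables in its cell, plus independent $N(0,1)$ noise.

Let $\Gamma$ be the $2L\times(p-2L)$ matrix of these coefficients. Then
$$\Omega=\begin{pmatrix}I+\Gamma\Gamma^\top&-\Gamma\\-\Gamma^\top&I\end{pmatrix},\qquad \|\Gamma\|^2=\frac{2k_1k\nu^2}{N}.$$
Every column of $\Omega$ has at most $3k+1\le s$ nonzero entries. Thus $\Omega\in\mathcal G(s)$ for large $n$, provided $k_1k=o(n)$. The block $\Omega_{(1,2)}$ has $gk_1^2$ entries equal to $k\nu^2/N$, so
$$n\|\Omega_{(1,2)}\|_F^2\ge cLk_1s^2\nu^4/n. \tag{18}$$
Let $X_*$ denote the data on $\mathcal J_1\cup\mathcal J_2$. It is independent of the cells and children, and it has the same law as under $\Omega=I$.

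*Proof of Theorem 4(ii).* Take $k_1=\nu=1$. Given $X_*$ and the cells, the pools are independent. Suppose that the sum over a cell has data vector $z\in\mathbb R^N$. Then each of its pools has $\chi^2$ divergence $(e^{|z|_2^2/N}-1)/P$ from pure noise.

Since $|z|_2^2\sim2\chi_N^2$, the expectation of this divergence is at most $C/P$. The Kullback–Leibler divergence is bounded by the $\chi^2$ divergence, is additive over pools, and is convex. So the Kullback–Leibler divergence of the mixture from the null is at most $Cgk/P\to0$. Pinsker's inequality, (18) and the opening observation of Section A.5 complete the proof. ∎

*Proof of Theorem 5.* Take $k_1=k\wedge\lfloor\sqrt L\rfloor$. Given $X_*$, the remaining data have the form in (F6). For two independent draws from the prior,
$$\langle x,x'\rangle=\nu^2\sum_{i=1}^gj_i\zeta_i.$$
Here $j_i$ counts the pools of the $i$th cell in which both draws choose the same child. The variable $\zeta_i$ is the empirical cross moment of the sums over the two versions of that cell. The $j_i$ are independent of the $\zeta_i$, and $j=\sum_ij_i$ is $\mathrm{Binomial}(gk,1/P)$.

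Given the cells, the mean of $\zeta_i$ is the size of the intersection of the two versions. This is a sum of two independent hypergeometric variables, each with mean $k_1^2/L\le1$. Its exponential moment is therefore bounded, and its $L^d$ norm is at most $Cd$. By (F1), the fluctuation of $\zeta_i$ about this mean has $L^d$ norm at most $Ck_1(\sqrt{d/N}+d/N)\le Cd$. Hence $(\mathsf E|\zeta_i|^d)^{1/d}\le C_2d$ for all $d\ge1$, with a constant $C_2\ge1$.

Choose $\nu^2=1/(eC_2D)$. Then (18) gives the stated signal strength. Minkowski's inequality, applied given the $j_i$, together with $d^d\le e^dd!$ gives
$$\sum_{d=1}^D\frac{\mathsf E\langle x,x'\rangle^d}{d!}\le\sum_{d=1}^D\mathsf E\Big(\frac jD\Big)^d\le\mathsf Ee^j-1\le e^{(e-1)gk/P}-1\to0. \tag{19}$$
The second inequality uses $d!\le D^d$ for $d\le D$.

Let $\chi(X_*)$ be the first sum in (19), with expectations taken conditionally on $X_*$. By (F6) and the Cauchy–Schwarz inequality,
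$$|\mathsf E_1(f\mid X_*)-\mathsf E_0(f\mid X_*)|\le\{\chi(X_*)\,\mathrm{Var}_0(f\mid X_*)\}^{1/2}.$$
Average over $X_*$ and apply the Cauchy–Schwarz inequality again. The result follows from (19). ∎

## References

Achlioptas D, McSherry F. Fast computation of low-rank matrix approximations. J ACM. 2007; 54(2).

Cai TT, Liu W, Luo X. A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. J Amer Statist Assoc. 2011; 106:594–607.

Chang J, Qiu Y, Yao Q, Zou T. Confidence regions for entries of a large precision matrix. J Econometrics. 2018; 206:57–82.

Janková J, van de Geer S. Confidence intervals for high-dimensional inverse covariance estimation. Electron J Stat. 2015; 9:1205–1229.

Kim I, Ramdas A. Dimension-agnostic inference using cross U-statistics. Bernoulli. 2024; 30:683–711.

Kunisky D, Wein AS, Bandeira AS. Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. In: Mathematical Analysis, its Applications and Computation. Springer; 2022. arXiv:1907.11636.

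Laurent B, Massart P. Adaptive estimation of a quadratic functional by model selection. Ann Statist. 2000; 28:1302–1338.

Liu W. Gaussian graphical model estimation with false discovery rate control. Ann Statist. 2013; 41:2948–2978.

Ma Z, Wu Y. Computational barriers in minimax submatrix detection. Ann Statist. 2015; 43:1089–1116.

Nelson E. The free Markoff field. J Funct Anal. 1973; 12:211–227.

Pisier G. Remarques sur un résultat non publié de B. Maurey. Séminaire d'Analyse Fonctionnelle, École Polytechnique; 1981.

Ramdas A, Isenberg D, Singh A, Wasserman L. Minimax lower bounds for linear independence testing. IEEE International Symposium on Information Theory; 2016.

Raskutti G, Wainwright MJ, Yu B. Restricted eigenvalue properties for correlated Gaussian designs. J Mach Learn Res. 2010; 11:2241–2259.

Ren Z, Sun T, Zhang CH, Zhou HH. Asymptotic normality and optimalities in estimation of large Gaussian graphical models. Ann Statist. 2015; 43:991–1026.

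Shekhar S, Kim I, Ramdas A. A permutation-free kernel independence test. J Mach Learn Res. 2023; 24.

Tropp JA. User-friendly tail bounds for sums of random matrices. Found Comput Math. 2012; 12:389–434.

Wei Z. Uniform FDR consistency of the Benjamini–Hochberg procedure under Gaussian dependence. 2026. arXiv:2611.40273.

Xia Y, Cai T, Cai TT. Multiple testing of submatrices of a precision matrix with applications to identification of between pathway interactions. J Amer Statist Assoc. 2018; 113:328–339.

Xie J, Huang D. Linear functional testing with general loadings in sparse regression: separation rates and computational barriers. 2026. arXiv:2605.21360.

Xie J, Kang J. High-dimensional tests for functional networks of brain anatomic regions. J Multivariate Anal. 2017; 156:70–88.

Yatracos YG. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. Ann Statist. 1985; 13:768–774.

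Zaitsev AYu. On the Gaussian approximation of convolutions under multidimensional analogues of S. N. Bernstein's inequality conditions. Probab Theory Related Fields. 1987; 74:535–566.
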